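# Maximum Likelihood Association Classifiers Need Linear Order to Learn All Linearly Separable Concepts from Enumerations

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linearly separable concept on $n$ binary features is recognized by some naive Bayesian classifier, but maximum likelihood inference from the truth table of the concept need not find such a classifier. We ask how far one must climb in Jaeger's hierarchy of order-$k$ association classifiers to remove this discrepancy, and show that in the worst case the answer is linear in $n$. For every constant $C$ and all large $n$, the Bayesian classifier of each order $k\le n/2+C\sqrt n$ fails to learn some linearly separable concept exactly. For the classical classifier, a single concept defeats all orders up to $0.63n$. Thus a model that learns all linearly separable concepts in this way has $(1-o(1))2^n$ parameters. Conversely, for large $n$ every nonconstant unate concept is learned at all orders from $0.79n$ on in the Bayesian case, and from $0.84n$ on in the classical case. We also show that for $n\ge 17m$ the Bayesian classifier learns the $m$-of-$n$ concept exactly when $k\ge m$.

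## 1. Introduction

The naive Bayesian classifier can represent more concepts than it learns from their truth tables. Jaeger (2003) made this point by separating two questions. The first, *(Q1)*, asks whether each linearly separable concept is recognized by some naive Bayesian classifier. The second, *(Q2)*, asks whether maximum likelihood inference finds such a classifier from an *enumeration* of the concept, that is, a data set listing every instance once with its correct label.

Jaeger answered *(Q1)* affirmatively. He introduced the hierarchy of order-$k$ association classifiers, whose first level is naive Bayes, and identified its $k$th level with separability by polynomials of degree $k$. The answer to *(Q2)* is negative: conjunctions and disjunctions are learned, but certain $m$-of-$n$ concepts are not (Kohavi & John, 1997; Domingos & Pazzani, 1997). Zhang, Ling and Zhao (2000) give conditions for learnability in this scenario.

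It is natural to blame this failure on the independence assumption, and to hope that a few more levels of the hierarchy will repair it. This leads to a third question:

> *(Q3)* For which $k$ does maximum likelihood inference of an order-$k$ association classifier recover every linearly separable concept from its enumeration?

There is no lack of information at any level, since the sufficient statistics for $k=1$ already determine a linearly separable concept (Chow, 1961). Nevertheless, we show that $k$ must be so large that the model has almost as many parameters as there are instances. So Jaeger's representation theorem cannot be strengthened to a theorem on learning from enumerations, even if the order is allowed to grow from $1$ to $n/2$. We complement this with an upper bound that settles *(Q3)* up to a factor of less than $1.6$ for large $n$.

The earlier counterexamples known to us all concern $k=1$. Work on more general Bayesian network classifiers (Ling & Zhang, 2002; Varando et al., 2015) describes what they can represent, and so addresses *(Q1)*. Long, Servedio and Simon (2007) separate generative from discriminative learning in a different framework, using a specially constructed learning problem. Their result does not bound the order in *(Q3)*.

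## 2. Definitions and Main Result

Let $\mathbb F^n=\{0,1\}^n$, and let $|x|$ be the number of ones in $x$. A *concept* is a set $A\subseteq\mathbb F^n$. We always assume that $A$ and its complement $\bar A$ are nonempty, and that $k\ge1$. We write $1_S$ for the indicator function of a set $S$, and $\delta_x$ for $1_{\{x\}}$.

For real functions on $\mathbb F^n$ we use the inner product $\langle f,f'\rangle=\sum_x f(x)f'(x)$ and its norm $\|\cdot\|$. The functions $\chi_I(x)=2^{-n/2}(-1)^{\sum_{i\in I}x_i}$ form an orthonormal basis. Those with $|I|\le k$ span the space $V_k$ of polynomials of degree at most $k$. Let $\Pi$ be the orthogonal projection onto $V_k$, and put
$$\sigma=2^{-n}\sum_{j\le k}\binom nj,\qquad \tau=1-\sigma .$$
The Cauchy–Schwarz inequality gives
$$\|f\|_\infty^2\le\sigma\|f\|^2\quad(f\in V_k),\qquad \|f\|_\infty^2\le\tau\|f\|^2\quad(f\perp V_k).\tag{1}$$

**Definition 2.1** (Jaeger, 2003) The *order-$k$ association model* consists of the distributions $P$ on $\mathbb F^n$ with $\ln P\in V_k$. An *order-$k$ classical classifier* is a pair $P_\oplus,P_\ominus$ from this model. It labels $x$ positive iff $P_\oplus(x)\ge P_\ominus(x)$. An *order-$k$ Bayesian classifier* also has class priors $c_\oplus,c_\ominus$, and labels $x$ positive iff $c_\oplus P_\oplus(x)\ge c_\ominus P_\ominus(x)$.

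As usual, we maximize the likelihood over the closure of the model, so that zero probabilities are allowed (see Fienberg & Rinaldo, 2012). For nonempty $S\subseteq\mathbb F^n$, the likelihood $\prod_{x\in S}P(x)$ has a unique maximizer in this closure. It is the distribution of maximal entropy among those that give every $f\in V_k$ the same expectation as the uniform distribution on $S$ does (Csiszár & Shields, 2004, section 3).

We work with $|S|$ times this distribution. Call $g:\mathbb F^n\to[0,\infty)$ *feasible for $S$* if $g-1_S\perp V_k$, and let $g_S$ be the unique feasible minimizer of $E(g)=\sum_x g(x)\ln g(x)$. A feasible $g$ has total mass $|S|$, so that
$$E(g)=\sum_{x\in S}\big(g\ln g-g+1\big)(x)-\sum_{x\notin S}g(x)\ln\frac{e}{g(x)}.\tag{2}$$
The terms of the first sum are nonnegative. The maximum likelihood priors for an enumeration of $A$ are $|A|/2^n$ and $|\bar A|/2^n$, which leads to the following definition.

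**Definition 2.2** The order-$k$ Bayesian classifier *learns* $A$ if
$$A=\{x\mid g_A(x)\ge g_{\bar A}(x)\}.$$
The order-$k$ classical classifier *learns* $A$ if
$$A=\{x\mid g_A(x)/|A|\ge g_{\bar A}(x)/|\bar A|\}.$$

**Example 2.3** Let $A$ be the parity concept and $k<n$. The constant $1/2$ is feasible for both $A$ and $\bar A$, so $g_A=g_{\bar A}=1/2$, and $A$ is not learned. Arbitrary concepts can therefore require the top level $k=n$.

A concept is *unate* if it is upward closed after some features have been negated. Linearly separable concepts are unate (Jaeger, 2003, theorem 4.2). We can now state our main result.

**Theorem 2.4** Let $C>0$. The following hold for all sufficiently large $n$.

(i) For each $k\le n/2+C\sqrt n$ there is a linearly separable $A\subseteq\mathbb F^n$ that the order-$k$ Bayesian classifier does not learn.

(ii) There is a linearly separable $A\subseteq\mathbb F^n$ that the order-$k$ classical classifier does not learn for any $k\le n\log_32-O(\log n)$. Here $\log_32=0.6309\ldots$

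(iii) Every unate $A\subseteq\mathbb F^n$ is learned by the order-$k$ Bayesian classifier if $k\ge0.79n$, and by the order-$k$ classical classifier if $k\ge0.84n$.

Part (i) is proved in appendix A, part (ii) in section 3, and part (iii) in section 4. The proofs establish strict inequalities between the two classes. The results are therefore independent of how ties are broken. They also hold for strictly positive distributions in the model whose likelihood is sufficiently close to the supremum.

The order-$k$ model has $\sigma2^n-1$ free parameters. Since $C$ is arbitrary, the central limit theorem gives:

**Corollary 2.5** If the Bayesian or the classical classifier of order $k(n)$ learns all linearly separable concepts in $\mathbb F^n$, then the order-$k(n)$ association model has $(1-o(1))2^n$ free parameters.

We collect some elementary properties of $g_S$. The first is the familiar facial set criterion (Fienberg & Rinaldo, 2012).

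**Lemma 2.6** Let $\emptyset\ne S\subseteq\mathbb F^n$.

(a) If $p\in V_k$ is nonnegative and vanishes on $S$, then $g_S$ vanishes wherever $p>0$. If $S$ is the zero set of $p$, then $g_S=1_S$.

(b) If $q\in V_k$ and $e^q$ is feasible for $S$, then $g_S=e^q$. Such a $q$ exists if $S$ contains a Hamming ball of radius $k$.

(c) The map $S\mapsto g_S$ commutes with permuting and negating features. For $y_0\in\mathbb F^l$,
$$g_{S\times\mathbb F^l}(x,y)=g_S(x),\qquad g_{S\times\{y_0\}}(x,y)=g_S(x)\delta_{y_0}(y).$$

(d) If $x\notin S$, then $g_{S\cup\{x\}}(x)\le g_S(x)+1$.

**Proof:** (a) We have $\langle g_S,p\rangle=\langle1_S,p\rangle=0$. Among nonnegative functions of mass $|S|$ supported on $S$, the minimizer of $E$ is $1_S$.

(b) For feasible $g$ we have $E(g)-E(e^q)=\sum g\ln(g/e^q)\ge0$. No nonzero element of $V_k$ vanishes on a ball of radius $k$. If $S$ contains such a ball, the inequality $e^t-t\ge|t|$ shows that $\sum_xe^{q(x)}-\sum_{x\in S}q(x)$ attains a minimum on $V_k$. Stationarity at the minimum says that $e^q$ is feasible.

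(c) The first claim follows from uniqueness. It implies that $g_{S\times\mathbb F^l}$ does not depend on $y$. By (a), applied to the Hamming distance of $y$ from $y_0$, the function $g_{S\times\{y_0\}}$ vanishes for $y\neq y_0$. In both cases the minimization problem reduces to that for $S$.

(d) Let $g=g_S$ and $g'=g_{S\cup\{x\}}$, and suppose $g'(x)>g(x)+1$. Then $g+\delta_x$ is feasible for $S\cup\{x\}$, and $g'-\delta_x$ is feasible for $S$. Strict convexity of $t\ln t$ gives $E(g+\delta_x)+E(g'-\delta_x)<E(g)+E(g')$, contradicting minimality. □

## 3. Concepts that are Not Learned

We begin with the $m$-of-$n$ concept $\{x\mid |x|\ge m\}$, the traditional counterexample for naive Bayes. The following lemma uses the counting of sign changes familiar from moment problems (Karlin & Studden, 1966).

**Lemma 3.1** Let $A$ be the $m$-of-$n$ concept, $1\le m\le n$. For every $k$ we have $g_A<1$ on $\bar A$.

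**Proof:** If $k>n-m$, apply lemma 2.6(a) to $\prod_{j=m}^n(j-|x|)$. Otherwise lemma 2.6(b),(c) gives $g_A(x)=e^{q(|x|)}$ for a univariate polynomial $q$ of degree at most $k$.

Let $\psi(j)$ be the value of $g_A-1_A$ on the level $|x|=j$. It is positive for $j<m$, and has the sign of $q(j)$ for $j\ge m$. The sequence $\binom nj\psi(j)$ is orthogonal to all polynomials of degree at most $k$. It must therefore change sign at least $k+1$ times, as otherwise one of these polynomials would match its signs. Choose $j_0<\dots<j_{k+1}$ at which $\psi$ has strictly alternating signs.

Then $j_1\ge m$. So $q$ has $k$ roots in $(j_1,j_{k+1})$, and consequently has constant sign on $(-\infty,j_1]$. This forces $j_0<m$. Hence $\psi(j_0)>0$, so $q(j_1)<0$, and $q(j)<0$ for all $j<m$. □

**Theorem 3.2** Let $n\ge17m$. The order-$k$ Bayesian classifier learns the $m$-of-$n$ concept iff $k\ge m$.

**Proof:** Let $A$ be the concept, $B=\bar A$, and $b=|B|$. If $k\ge m$, then $g_B=1_B$ by lemma 2.6(a), applied to $\prod_{j=0}^{m-1}(|x|-j)$. We have $g_A<1$ on $B$ by lemma 3.1, and $g_A>0$ on $A$ in both cases of its proof. So $A$ is learned.

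Now let $k<m$. By lemma 2.6(b), $g_A=e^q$ and $g_B=e^v$ with $q,v\in V_k$. We have $\binom n{j-1}\le\binom nj/16$ for $1\le j\le m$, and the binary entropy of $1/17$ is less than $1/3$. Hence $b\le2^{n/3}/16$, and in particular $\sigma b\le b^2/2^n\le1/(8b)$.

We first show that $M=\|q\|_\infty$ is small. Using (1), the inequality $(e^t-1)t\ge t^2/(1+|t|)$, and $\langle e^q-1_A,q\rangle=0$, we obtain
$$\frac{M^2}{\sigma(1+M)}\le\langle e^q-1,q\rangle=-\sum_{x\in B}q(x)\le bM.$$
Thus $M/(1+M)\le1/(8b)$, and so $M\le1/(7b)$.

Suppose that $g_B\ge g_A$ everywhere on $B$. Then $\psi=g_B-1_B$ satisfies $\psi\ge v\ge-M$ on $B$. It is positive on $A$ and sums to zero, so its positive values sum to at most $bM\le 1/7$. Regarding $\psi$ and $v$ as functions of the level, we get
$$\psi(j)\le\frac1{7\binom nj}\quad(0\le j\le n),\qquad |v(j)|\le\frac1{7\binom nj}\quad(0\le j<m).$$
Since $v$ has degree less than $m$, its $m$th finite difference vanishes. Therefore
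$$|v(m)|\le\sum_{j<m}\binom mj|v(j)|\le\frac17\sum_{j\ge0}17^{-j}<\frac16 .$$
But then $\psi(m)=e^{v(m)}>5/6$, a contradiction. So $g_A>g_B$ at some negative instance. □

For $m=1$ this agrees with the learnability of disjunctions by naive Bayes. For $m=\lfloor n/17\rfloor$ it gives a single symmetric concept that defeats the Bayesian classifier at linearly many orders.

The classical classifier fails at much higher orders. It divides by the class sizes, and so magnifies any mass that the model of a small class places outside that class. The next theorem exploits this. Taking $t$ as large as possible gives theorem 2.4(ii).

**Theorem 3.3** Let $t\ge1$ and $2^n\ge32(4t+1)27^t$. Put $s=4t$ and $\ell=n-s$. The linearly separable concept
$$A:\quad z_1\wedge\dots\wedge z_\ell\wedge(u_1\vee\dots\vee u_s)$$
is not learned by the order-$k$ classical classifier for any $k<3t$.

**Proof:** The concept is defined by $s|z|+|u|>s\ell$. We show that the negative instance $x^*=(\mathbf 1,\mathbf 0)$ is labelled positive.

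The complement of $A$ is $B\cup\{x^*\}$, where $B=(\mathbb F^\ell\setminus\{\mathbf 1\})\times\mathbb F^s$. Lemma 3.1 with $m=1$ and lemma 2.6(c) give $g_B(x^*)<1$. Hence $g_{\bar A}(x^*)<2$ by lemma 2.6(d).

By lemma 2.6(c), $g_A(x^*)$ equals $\gamma:=g_S(\mathbf 0)$, where $S=\mathbb F^s\setminus\{\mathbf 0\}$. For the rest of the proof, $\Pi$ and $\tau$ refer to $\mathbb F^s$. Let $a=\tau/2$ and $\psi=(\delta_{\mathbf 0}-\Pi\delta_{\mathbf 0})/2$. Then $\psi(\mathbf 0)=\|\psi\|_\infty=a$ and $\|\psi\|^2=a/2$, and $1_S+\psi$ is feasible for $S$. From (2) and the inequality $(1+w)\ln(1+w)-w\le w^2$ we get
$$-\gamma\ln\frac e\gamma\le E(g_S)\le E(1_S+\psi)\le\frac a2-a\ln\frac ea .$$
As $a\le1/2$, it follows that
$$\gamma\ln\frac e\gamma\ge a\Big(\frac12+\ln\frac1a\Big)\ge\frac a4\ln\frac{4e}a .$$
The function $w\ln(e/w)$ increases on $[0,1]$, so $\gamma\ge a/4=\tau/8$.

Since $k<3t$, we have $\tau\ge2^{-4t}\binom{4t}{3t}\ge(16/27)^t/(4t+1)$. The hypothesis on $n$ now yields $2^\ell\tau\ge32$. Finally, $|\bar A|/|A|\ge2^{\ell-1}$, and so
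$$\frac{g_A(x^*)/|A|}{g_{\bar A}(x^*)/|\bar A|}>\frac{\tau/8}{2}\,2^{\ell-1}\ge1.\qquad\square$$

## 4. Unate Concepts

We now show that unateness keeps the required order well below the value $n$ needed for parity. For $\lambda\ge1$ define
$$\beta(\lambda)=\frac{1+\lambda}2+\frac{2\lambda}{1+\lambda},\qquad\epsilon=\big(\beta(\lambda)^n\lambda^{-k}\big)^{1/2}.$$

**Lemma 4.1** Let $H\subseteq\mathbb F^n$ be downward closed. If $\psi\perp V_k$ and $\psi\ge0$ on $H$, then $\sum_{x\in H}\psi(x)\le\epsilon\|\psi\|$.

**Proof:** We use the inner product
$$\langle f,f'\rangle_\lambda=\sum_I\lambda^{|I|}\langle f,\chi_I\rangle\langle f',\chi_I\rangle$$
associated with the noise operator (O'Donnell, 2014). It factorizes over the features. On a single feature, define $e_0$ and $e_1$ by
$$e_0(0)=1,\quad e_0(1)=0,\qquad e_1(0)=\frac{\lambda-1}{\lambda+1},\quad e_1(1)=1.$$
Direct calculation gives $\langle e_0,e_1\rangle_\lambda=0$, $\langle e_0,e_0\rangle_\lambda=(1+\lambda)/2$, and $\langle e_1,e_1\rangle_\lambda=2\lambda/(1+\lambda)$. The products $e_y(x)=\prod_ie_{y_i}(x_i)$, for $y\in\mathbb F^n$, are thus orthogonal in this inner product, and their squared norms sum to $\beta(\lambda)^n$.

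Each $e_y$ is nonnegative, equals $1$ at $y$, and vanishes unless $x\le y$. Hence $f=\sum_{y\in H}e_y$ is at least $1$ on $H$ and vanishes elsewhere. It follows that
$$\sum_{x\in H}\psi(x)\le\langle f,\psi\rangle\le\|f-\Pi f\|\,\|\psi\|\le\big(\lambda^{-k}\langle f,f\rangle_\lambda\big)^{1/2}\|\psi\|\le\epsilon\|\psi\|.\qquad\square$$

**Theorem 4.2** Let $S$ be unate and $M=\|g_S-1_S\|_\infty$. For every $\lambda\ge1$,
$$\frac M{1+M}\le7n\epsilon\sqrt\tau+2\cdot3^{-n}.$$

**Proof:** We may assume that $H=\bar S$ is downward closed. Put $g=g_S$, $\psi=g-1_S$, and $N=\|\psi\|$.

On $S$, Taylor's theorem gives $g\ln g-g+1\ge\psi^2/(2(1+M))$. On $H$ we have $g=\psi$, and concavity gives $g\ln(e/g)\le3ng+e^{-3n}$. Since $E(g)\le E(1_S)=0$, equation (2) and lemma 4.1 yield
$$\sum_{x\in S}\psi(x)^2\le2(1+M)\big(3n\epsilon N+9^{-n}\big).$$
Lemma 4.1 also gives $\sum_{x\in H}\psi(x)^2\le M\epsilon N$. Adding the two bounds,
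$$N^2\le(1+M)\big(7n\epsilon N+2\cdot9^{-n}\big).$$
Hence $N\le(1+M)(7n\epsilon+2\cdot3^{-n})$. The claim follows because $M\le\sqrt\tau N$ by (1). □

**Proof of theorem 2.4(iii):** Let $k\ge\kappa n$ with $\kappa>1/2$. The entropy bound on binomial tails gives $\epsilon^2\tau\le e^{nF(\kappa,\lambda)}$, where
$$F(\kappa,\lambda)=\ln\beta(\lambda)-\kappa\ln\lambda-\ln2-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa).$$
One computes $F(0.79,15)<-0.028$ and $F(0.84,31)<-0.25$.

Both $A$ and $\bar A$ are unate. If $k\ge0.79n$ and $n$ is large, theorem 4.2 gives $M<1/2$ for both classes. The Bayesian classifier then labels every instance correctly.

If $k\ge0.84n$, we have $M=O(ne^{-n/8})$ for both classes. Since $0.16\ln2<1/8$, this implies $M<2^{k-n-1}$ for large $n$. Let $S$ be either class, let $H=\bar S$ be taken downward closed, and let $x\in H$. Then $g_H(x)/|H|>2^{-n-1}$, so it suffices to show that $g_S(x)/|S|<2^{-n-1}$.

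This is immediate if $|S|\ge2^k$. Otherwise, choose a maximal $y\in H$ with $x\le y$. All $2^{n-|y|}-1$ instances strictly above $y$ lie in $S$, so $n-|y|\le k$. Lemma 2.6(a), applied to the polynomial $\prod_{i:y_i=0}(1-X_i)$, gives $g_S(x)=0$. (This last case also follows from the neighborliness theorem of Kahle (2010).) □

## 5. Conclusions

Linearly separable concepts are represented on the first level of the association hierarchy. Learning all of them by maximum likelihood from enumerations takes order $\Theta(n)$, and asymptotically all of the $2^n$ available parameters. For large $n$, the least sufficient order lies between $0.5n$ and $0.79n$ for Bayesian classifiers, and between $0.63n$ and $0.84n$ for classical ones, up to rounding.

Several questions remain. We have not determined either constant, and in particular do not know whether order $(1/2+o(1))n$ suffices in the Bayesian case. The concept in theorem 2.4(i) depends on $k$, and for a single concept our Bayesian bound is the one in theorem 3.2. Finally, *(Q2)* and *(Q3)* demand exact recognition, and our proofs exhibit only a small fraction of misclassified instances. How fast does the worst-case fraction of errors decrease with $k$?

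## A. Proof of Theorem 2.4(i)

For an integer $r\ge0$ and a real $c>0$, split the features as $x=(z,u)$, where $z$ has length $\ell=\lfloor c\sqrt n\rfloor$. Let
$$A=\{(z,u)\mid |z|+(r+1)|u|\ge r+1\},\qquad H=\bar A=\{(z,\mathbf 0)\mid |z|\le r\}.$$
The set $H$ is the zero set of the nonnegative function $|u|+\prod_{j=0}^r(|z|-j)$. Hence $g_H=1_H$ for $k>r$, and the posterior odds for the wrong label at the instance $\mathbf 0$ are $g_A(\mathbf 0)$. We show that these odds can be made arbitrarily large.

**Proposition A.1** For all $T\in\mathbb R$ and $\Lambda\ge1$ there are $r$ and $c$ with the following property. Along any sequence of pairs $(n,k)$ with $n\to\infty$ and $(2k-n)/\sqrt n\to T$, eventually $g_A(\mathbf 0)>\Lambda$.

To deduce theorem 2.4(i), take $T=2C$ and $\Lambda=1$. Let $n_k$ be the least $n$ with $(2k-n)/\sqrt n\le T$. The proposition applies to the sequence $(n_k,k)$. So for all $k$ from some $k_0$ on, there is a linearly separable concept on $n_k$ features that is not learned. If $k\le n/2+C\sqrt n$, then $n_k\le n$, and by lemma 2.6(c) we can add $n-n_k$ irrelevant features. For $k<k_0$ and $n\ge17k_0$, use theorem 3.2 with $m=k+1$.

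The proof of the proposition has three steps. We compute the asymptotics of $\Pi$. We then study a triangular recursion and show that its solution becomes large. Finally, we prove that $g_A$ on $H$ converges to this solution. Throughout, $\Phi$ is the standard normal distribution function, extended to an entire function.

### A.1. The projection

The matrix entry $\Pi(x,y)$ depends only on the Hamming distance $t$ of $x$ and $y$. Call it $\pi_t$. Then $\pi_0=\sigma$, and the generating function of the Krawtchouk polynomials gives
$$\pi_t=2^{-n}[w^k]\,(1-w)^{t-1}(1+w)^{n-t}\qquad(1\le t\le n),$$
where $[w^k]$ extracts the coefficient of $w^k$. We have $\sum_t\binom nt\pi_t^2=\|\Pi\delta_x\|^2=\sigma\le1$. Together with the substitution $w\mapsto-w$, this shows that
$$|\pi_t|\le\binom nt^{-1/2}\quad(0\le t\le n),\qquad|\pi_{n-t}|=|\pi_{t+1}|\quad(0\le t<n).\tag{3}$$

We also need a form of the classical limit from Krawtchouk to Hermite polynomials. For fixed $t\ge0$,
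$$n^{t/2}\pi_t\to\Phi^{(t)}(T).\tag{4}$$
For $t=0$ this is the central limit theorem. For $t\ge1$, Cauchy's formula with $w=e^{2\mathrm i\alpha}$ gives
$$\pi_t=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(-\mathrm i\sin\alpha)^{t-1}(\cos\alpha)^{n-t}e^{-\mathrm i(2k+1-n)\alpha}\,d\alpha .$$
Substitute $\alpha=v/\sqrt n$. Since $\cos\alpha\le e^{-\alpha^2/2}$ on the range of integration, dominated convergence shows that $n^{t/2}\pi_t$ tends to
$$\frac1{2\pi}\int_{\mathbb R}(-\mathrm iv)^{t-1}e^{-v^2/2-\mathrm iTv}\,dv=\Phi^{(t)}(T).$$

### A.2. The recursion

For $\iota\in\{0,1\}$, $\rho\in(0,1)$, and $R\in\mathbb R$, the equation
$$(1-\rho)q+\rho(e^q-\iota)=-R$$
has a unique real solution $q=Q_\iota(\rho,R)$. Put $\Theta_\iota(\rho,R)=e^q-\iota-q$. Both functions are continuous, $\Theta_\iota\ge0$, and
$$Q_\iota(\rho,R)=-\rho\,\Theta_\iota(\rho,R)-R.\tag{5}$$
Fix a compact interval $J\subset(0,1)$ with $\Phi(T)$ in its interior. Since $|Q_1(\rho,R)|\le|R|/(1-\rho)$, there is a constant $K$ such that
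$$\Theta_1(\rho,R)\le KR^2\qquad(\rho\in J,\ |R|\le1).\tag{6}$$

Let $\gamma_a=c^a\Phi^{(a)}(T)/a!$. For $d=0,1,2,\dots$ define
$$R_d=\sum_{a=1}^d\gamma_ah_{d-a},\qquad h_d=\Theta_0(\gamma_0,R_d),\qquad\psi_d=e^{Q_0(\gamma_0,R_d)}.\tag{7}$$
These sequences do not depend on $r$, and $\psi_0>0$ does not depend on $c$ either. We will see that $\psi_d$ is the limiting value of $g_A$ at the points of $H$ with $|z|=r-d$.

**Lemma A.2** There are $c>0$ and $r$ such that $\psi_r>\Lambda$.

**Proof:** By (5), $\psi_d=h_d-\sum_{a=0}^d\gamma_ah_{d-a}$. For the formal power series $\Psi(w)=\sum\psi_dw^d$ and $G(w)=\sum h_dw^d$, this says
$$\Psi(w)=\big(1-\Phi(T+cw)\big)\,G(w).\tag{8}$$

There is a complex $\zeta$ with $\Phi(T+\zeta)=1$. Otherwise the identity $\Phi(w)+\Phi(-w)=1$ would make $\Phi$ omit both $0$ and $1$, contrary to Picard's theorem. Choose $c$ so large that $w_0=\zeta/c$ satisfies
$$|w_0|<1,\qquad\frac{\Lambda|w_0|}{1-|w_0|}<\psi_0 .$$

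Suppose that $\psi_d\le\Lambda$ for all $d$. Then $\Psi$ is analytic in the unit disc, and $\Psi(w_0)\ne0$. The quotient $\Psi(w)/(1-\Phi(T+cw))$ is meromorphic in the disc, has no pole on $[0,1)$, and has Taylor series $G$.

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive real point of its circle of convergence (Flajolet & Sedgewick, 2009, theorem IV.6). As $h_d\ge0$, the series $G$ must converge in the whole unit disc. Now (8) gives $\Psi(w_0)=0$, a contradiction. □

### A.3. Convergence of the maximum likelihood solution

Fix $c$ and $r$ as in lemma A.2, and let $n$ be large enough that $\sigma\in J$. For $h:\mathbb F^n\to\mathbb R$ define
$$R_h(x)=\sum_{y\ne x}\Pi(x,y)h(y),\qquad(\Gamma h)(x)=\Theta_{1_A(x)}(\sigma,R_h(x)).$$

Suppose that $\Gamma h=h$, and put $q(x)=Q_{1_A(x)}(\sigma,R_h(x))$. By (5), $q=-\Pi h\in V_k$. Moreover, $e^q-1_A=h+q=h-\Pi h$ is orthogonal to $V_k$. Lemma 2.6(b) then gives
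$$g_A=e^q.\tag{9}$$
It therefore suffices to locate one fixed point of $\Gamma$.

**An invariant set.** A *cell* is a set of instances with given values of $|z|$ and $|u|$. A *corner* is one of the four instances in which $z$ and $u$ are both constant vectors. An instance is *light* if it lies within distance $2r+1$ of a corner, and *heavy* otherwise. All of $H$ is light.

For large $n$, a light $x$ determines its corner. Let $D(x)$ be the set of features in which $x$ differs from that corner, and let $\nu(x)$ be the number of $u$-features in $D(x)$. There are $O(1)$ light cells, and the cell of a light $x$ has $\Omega(n^{\nu(x)})$ elements. Every heavy cell has $\Omega(\ell^{2r+2})=\Omega(n^{r+1})$ elements.

Define constants $C_0,\dots,C_r$ successively by
$$C_d=\max\Big\{\Theta_0(\rho,R)\;\Big|\;\rho\in J,\ |R|\le1+\sum_{a=1}^d|\gamma_a|C_{d-a}\Big\}.$$
For a function $h$ that is constant on cells, write $h^{(d)}$ for its value on the cell $u=\mathbf 0$, $|z|=r-d$. Let $\mathcal K$ be the set of all nonnegative $h$ that are constant on cells and satisfy:

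- (K1) $h^{(d)}\le C_d$ for $0\le d\le r$;
- (K2) $h(x)\le n^{-\nu(x)/2-1/4}$ for light $x\in A$;
- (K3) $\|h1_{\rm heavy}\|\le n^{-1/4}$;
- (K4) $\|h1_A\|\le n^{r/4}$.

This set is nonempty, compact and convex. The map $\Gamma$ is continuous, takes nonnegative values, and preserves constancy on cells. We show that $\Gamma\mathcal K\subseteq\mathcal K$ for large $n$. All estimates below are uniform over $h\in\mathcal K$.

**Interaction of light cells.** Let $x$ be light and let $Y$ be a light cell. For $y\in Y$, let $a$ and $b$ count the $z$- and $u$-features in $D(y)\setminus D(x)$. Let $a'$ and $b'$ count those in $D(x)\setminus D(y)$. Then $b-b'=\nu(y)-\nu(x)$. There are $O(n^{a/2+b})$ points $y\in Y$ with given counts.

Put $t=a+a'+b+b'$. If $x$ and $y$ have the same corner, their distance is $t$. By (3), the sum of $|\Pi(x,y)|$ over the $y\in Y$ with the given counts is then
$$O\big(n^{(\nu(y)-\nu(x)-a')/2}\big).\tag{10}$$
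If the corners are antipodal, the distance is $n-t$, and (3) gives (10) with an extra factor $n^{-1/2}$. For the remaining pairs of corners, the distance lies between $\ell-t$ and $n-\ell+t$. The sum is then smaller than any fixed negative power of $n$.

By (10) and (K2), the light points of $A$ contribute $O(n^{-\nu(x)/2-1/4})$ to $R_h(x)$. The heavy points contribute $\Pi(h1_{\rm heavy})(x)$. This function has norm at most $n^{-1/4}$ and is constant on the cell of $x$, so its value at $x$ obeys the same bound. For light $x$ we thus have
$$R_h(x)=\sum_{y\in H\setminus\{x\}}\Pi(x,y)h(y)+O\big(n^{-\nu(x)/2-1/4}\big).\tag{11}$$

**Condition (K1).** Let $x\in H$ have $|z|=r-d$. The terms of (11) with $a'\ge1$ sum to $O(n^{-1/2})$. Those with $a'=0$ sum to $\sum_{a=1}^d\binom{\ell-r+d}{a}\pi_ah^{(d-a)}$. By (4),
$$R_h(x)=\sum_{a=1}^d\gamma_ah^{(d-a)}+o(1).\tag{12}$$
So $\Gamma h$ satisfies (K1), by the choice of $C_d$.

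**Condition (K2).** Let $x\in A$ be light. If $\nu(x)\ge1$, then (10) and (11) give $R_h(x)=O(n^{-\nu(x)/2})$.

If $\nu(x)=0$, then either the corner of $x$ is not $\mathbf 0$, or $x=(z,\mathbf 0)$ with $|z|>r$ and $a'\ge1$ for every $y\in H$. Either way the sum in (11) is $O(n^{-1/2})$, so $R_h(x)=O(n^{-1/4})$.

For all values of $\nu(x)$, (6) now gives $(\Gamma h)(x)=O(n^{-\nu(x)/2-1/2})$. This implies (K2) for large $n$.

**Conditions (K3) and (K4).** We have $R_h=\Pi h-\sigma h$, so $\|R_h\|\le\|h\|$. Since $|H|=O(n^{r/2})$, conditions (K1) and (K4) give $\|R_h\|=O(n^{r/4})$. As $R_h$ is constant on cells, at heavy points
$$|R_h(x)|=O\big(n^{r/4-(r+1)/2}\big)=O\big(n^{-r/4-1/2}\big).$$
Together with the previous step, this shows that $R_h=O(n^{-1/4})$ throughout $A$. For any $S\subseteq A$, (6) gives
$$\|(\Gamma h)1_S\|\le K\,\|R_h\|\max_{x\in S}|R_h(x)|.$$
The right side is $O(n^{-1/2})$ when $S$ is the set of heavy points, and $O(n^{r/4-1/4})$ when $S=A$. Hence $\Gamma h$ satisfies (K3) and (K4) for large $n$.

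**Conclusion.** By Brouwer's theorem, $\Gamma$ has a fixed point $h\in\mathcal K$ for every large $n$ in the sequence. Compare (12) with (7), and recall that $\sigma\to\gamma_0$. Induction on $d=0,\dots,r$ shows that $h^{(d)}\to h_d$, and that $R_h\to R_d$ on the corresponding cell. The cell with $d=r$ is $\{\mathbf 0\}$, so (9) gives
$$g_A(\mathbf 0)\to\psi_r>\Lambda .$$
This proves proposition A.1. □
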